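# Global Linear Convergence of Policy Gradient Methods over Input-Output Histories That Do Not Determine the State

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the policy gradient method (PGM) for dynamic output feedback controllers parameterized by an input-output history (IOH) of length $L$. Sadamoto and Hirai proved its global linear convergence for noise-free systems whose IOH determines the state exactly. We replace that hypothesis with an explicit bound on a state reconstruction error, and show that the unmodified PGM still converges linearly to an exactly optimal IOH gain. The bound holds when $L$ exceeds a threshold independent of the system order. For stable systems, it also holds when the $(L+1)$-th Hankel singular value is small. Next, for a fixed observable system, we reduce the iteration complexity to $L^{1+o(1)}$ and show that the exponent is optimal. Moreover, we give a model-free guarantee independent of the system order. Finally, an example shows that the result covers problems with spurious local minima, where the Polyak-Łojasiewicz inequality fails on the initial sublevel set.

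## 1. Introduction

The PGM solves the state-feedback linear quadratic regulator (LQR) problem because the cost satisfies the Polyak-Łojasiewicz (PL) inequality [1]. For static output feedback, only convergence to stationary points holds in general [2]. Sadamoto and Hirai [3] recovered global linear convergence under partial observation by feeding back the last $L$ inputs and outputs; see also [4]. These results require the IOH to determine the state. For a system with $n$ states and $r$ outputs, this forces $L\ge n/r$. In the simulations of [3], however, the method improved the cost of a 50-dimensional single-output network with $L=5$. This was attributed to the decay of Hankel singular values, without proof.

Later work has mainly addressed noise. In [5], the PGM over IOH gains is shown to reach approximately stationary points of the linear quadratic Gaussian (LQG) cost, again under $L$-step observability. In [6], convergence up to a truncation error is obtained for gains confined to a model-dependent subspace. Full-order LQG control has no spurious local minima, but reduced-order control can have them [7]. The performance of prescribed finite-window controllers is studied in [8]. We know of no result that gives convergence to the best IOH gain when the history does not determine the state.

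We prove such a result in the noise-free setting of [3]. Our contributions are the following.

- We extend [3, Theorem 1] to histories that reconstruct the state only approximately. The PGM converges linearly to an exact global minimizer over the IOH gains, with no projection or regularization (Theorem 1).
- We verify the required condition for every $L\ge L_0$, where $L_0$ is independent of $n$ (Corollary 1). For stable systems, we also verify it for any $L$ at which the Hankel singular values are small (Corollary 2).
- For a fixed observable system, we obtain the contraction factor $1-L^{-1-o(1)}$. We exhibit a system for which no constant step size guarantees a factor below $1-2/L$, and for which [3] gives $1-O(L^{-7/2})$.
- We give a model-free version (Theorem 2). We also show that spurious local minima persist for arbitrarily small reconstruction errors, so our condition must involve the size of the initial gain.

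The proof borrows three ideas. The first is approximating the policy improvement direction within the policy class [9, 10]. In those works it gives optimality up to an error floor, whereas here the approximation error grows with the gain and has to be controlled along the iteration. For this we use the second idea, Łojasiewicz's path-length argument [11]. The third is the exponentiation of power series, as in the Lebedev-Milin inequalities [12], which we apply to the return difference.

*Organization:* Section 2 sets up the problem. Sections 3 and 4 treat the model-based and model-free methods. Section 5 gives two examples, and Section 6 concludes. Most proofs are in the appendices.

*Notation:* The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The stack of $u(t_1),\dots,u(t_2)$ is $[u]^{t_1}_{t_2}$. For a matrix power series $Y(\lambda)=\sum_kY_k\lambda^k$, let $\|Y\|_1=\sum_k\|Y_k\|$ and $\|Y\|_2^2=\sum_k\|Y_k\|_F^2$, so that $\|YZ\|_2\le\|Y\|_1\|Z\|_2$. We write $\mathcal R_L=[A^{L-1}B,\dots,B]$, and $\mathcal O_L$ for the stack of $C,\dots,CA^{L-1}$. The $L\times L$ block matrix $\mathcal H_L$ has $(i,j)$ block $CA^{i-j-1}B$ for $i>j$ and zero otherwise.

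## 2. Problem Setup

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad t\ge0,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^r$. Only $u$ and $y$ are measured.

**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

### 2.1 Preliminary for Formulation

**Definition 1.** For $t\ge L\ge1$, the *IOH* $v$ and the *extended state* $z$ are
$$v(t)=\begin{bmatrix}[u]^{t-L}_{t-1}\\ [y]^{t-L}_{t-1}\end{bmatrix},\qquad z(t)=\begin{bmatrix}[u]^{t-L}_{t-1}\\ x(t-L)\end{bmatrix}.$$

By (1), $v=\mathcal Pz$ and $x=\mathcal Xz$, where
$$\mathcal P=\begin{bmatrix}I&0\\ \mathcal H_L&\mathcal O_L\end{bmatrix},\qquad \mathcal X=[\mathcal R_L,\ A^L].$$

**Assumption 2.** $z(L)$ is random, with $\Sigma:=\mathbb E[z(L)z(L)^\top]>0$.

Let $\Phi=\mathcal P\Sigma\mathcal P^\top$, and let $\phi$ be its smallest nonzero eigenvalue. If $\operatorname{rank}\mathcal O_L=n$, Assumption 2 is equivalent to the condition $\operatorname{im}\Phi=\operatorname{im}\mathcal P$ of [3]. We do not assume this rank condition.

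The controller is $u(t)=Kv(t)$ for $t\ge L$. It has a state-space realization of order $Lm$ [3, Lemma 2]. Let $\mathbb S$ be the set of gains for which $z(t)\to0$ from every $z(L)$. Given $Q,R>0$, define
$$J(K)=\mathbb E\sum_{t\ge L}\big(y(t)^\top Qy(t)+u(t)^\top Ru(t)\big),\qquad K\in\mathbb S.$$

Let $X$ be the stabilizing solution of the Riccati equation for $(A,B,C^\top QC,R)$. Put
$$H=R+B^\top XB,\qquad F=-H^{-1}B^\top XA,\qquad J_{\rm SF}=\mathbb E[x(L)^\top Xx(L)].$$
Thus $J_{\rm SF}$ is the cost of the optimal state feedback $u=Fx$. Let $h_-$ and $h_+$ be the smallest and largest eigenvalues of $H$, and let $\rho=\min\{\sigma_{\min}(Q),\sigma_{\min}(R)\}$.

With the new input $e=H^{1/2}(u-Fx)$, the extended state obeys a linear recursion
$$z(t+1)=\mathcal Az(t)+\mathcal Be(t).$$
The matrix $\mathcal A$ is Schur because $A+BF$ is. Whenever $\mathcal A_\delta:=\mathcal A+\mathcal B\delta$ is Schur, define
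$$V_\delta=\sum_{t\ge0}\mathcal A_\delta^t\Sigma(\mathcal A_\delta^\top)^t,\qquad f(\delta)=\operatorname{tr}(\delta V_\delta\delta^\top).$$

**Lemma 1.** Let $\delta_K=H^{1/2}(K\mathcal P-F\mathcal X)$. Then $K\in\mathbb S$ if and only if $\mathcal A_{\delta_K}$ is Schur, and in that case
$$\Delta(K):=J(K)-J_{\rm SF}=f(\delta_K).$$

*Proof.* The law $u=Kv$ is the same as $e=\delta_Kz$. By the Riccati equation, the stage cost equals $|e(t)|^2+x(t)^\top Xx(t)-x(t+1)^\top Xx(t+1)$. Sum over $t\ge L$. ∎

### 2.2 Formulation and Overview of Approach

**Problem 1.** Under Assumptions 1 and 2, and given $K_0\in\mathbb S$, find a gain attaining $J_L:=\inf_{K\in\mathbb S}J(K)$.

Since $f(\delta)\ge\operatorname{tr}(\delta\Sigma\delta^\top)$, we have $J_L>J_{\rm SF}$ unless $Fx$ is a linear function of $v$. In general, therefore, Problem 1 is not a state-feedback problem in other coordinates. We measure the discrepancy as follows.

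**Definition 2.** The *size* $G$ and the *error* $\varepsilon$ of a reconstructor $\Gamma\in\mathbb R^{n\times L(m+r)}$ are
$$G=\rho^{-1/2}\|X^{1/2}\Gamma\|,\qquad \varepsilon=\rho^{-1/2}\|X^{1/2}(\mathcal X-\Gamma\mathcal P)\Sigma^{1/2}\|.$$

Here $\varepsilon$ measures $x(L)-\Gamma v(L)$. If $\operatorname{rank}\mathcal O_L=n$, then $\Gamma=\mathcal X\mathcal P^\dagger$ gives $\varepsilon=0$. The reconstructor appears only in the analysis.

We will show that $J$ is gradient dominated wherever $\varepsilon\|[K,I]\|_F$ is small relative to $\sqrt{\Delta(K)}$, and convex wherever $\Delta(K)$ is small. A bound on the length of the path keeps the iterates in the first region until they enter the second.

## 3. Model-Based Policy Gradient Method and its Convergence Analysis

### 3.1 Model-Based Policy Gradient Method

We study the iteration of [3],
$$K_{i+1}=K_i-\alpha\nabla J(K_i).\tag{2}$$
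Let $\mathcal L(Y)=\sum_{t\ge0}\mathcal A^tY(\mathcal A^\top)^t$, $V_\star=\mathcal L(\Sigma)$ and $|\eta|_\star^2=\operatorname{tr}(\eta V_\star\eta^\top)$. Let $\omega>0$ and $\tau\ge1$ be the smallest numbers such that
$$\mathcal L(\mathcal B\mathcal B^\top)\le\omega\Sigma,\qquad V_\star\le\tau\Sigma.\tag{3}$$
In the setting of Corollary 1 below, $\omega=O(1)$ and $\tau=O(L)$. Define
$$\kappa=2\sqrt{\omega(1+\ln\tau)},\qquad g(\xi)=\min\{\exp\xi,\ 2\sqrt\tau(1+\xi)^2\},\qquad s(K)=\|[K,\ I_m]\|_F.$$
For a fixed reconstructor, the remaining constants are
$$\begin{aligned}
&c_0=(14\kappa)^{-2},&&c=\max\{2\Delta(K_0),c_0\},\\
&\gamma=g(\kappa\sqrt c),&&q=6\gamma^4h_+\|\mathcal PV_\star\mathcal P^\top\|,\\
&p=\gamma^4(1+G)\sqrt{h_+/h_-},\quad&&\bar s=s(K_0)(3c/c_0)^{3p},\\
&\bar d=p\bar s,&&\nu_0=5mh_+\tau\varepsilon^2.
\end{aligned}$$
Let $\mathbb K=\{K\in\mathbb S:\Delta(K)\le c\}$. The condition that replaces $\operatorname{rank}\mathcal O_L=n$ is
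$$42\,\kappa\gamma^4\bar s\sqrt{h_+\tau}\;\varepsilon\le1.\tag{C}$$

### 3.2 Convergence Analysis

Write $T=(I-\lambda\mathcal A)^{-1}$ and $T_\delta=(I-\lambda\mathcal A_\delta)^{-1}$. The return difference of $\delta$ and its inverse are
$$D=I-\lambda\delta T\mathcal B,\qquad S=D^{-1}=I+\lambda\delta T_\delta\mathcal B.$$
The next lemma shows that, for bounded $\omega$ and bounded cost, both are smaller than any power of $\tau$ as $\tau\to\infty$.

**Lemma 2.** Every matrix $\eta$ of compatible width satisfies $\|\eta T\mathcal B\|_1\le\kappa|\eta|_\star$. If $\mathcal A_\delta$ is Schur and $\xi=\kappa\sqrt{f(\delta)}$, then
$$V_\delta\le(1+\xi)^2V_\star,\qquad \max\{\|D\|_1,\|S\|_1\}\le g(\xi),\qquad |\delta|_\star\le g(\xi)\sqrt{f(\delta)}.$$

*Proof.* See Appendix A. ∎

**Lemma 3.** i) The sublevel sets of $f$ are compact, $\mathbb K$ is closed, and $\|\nabla^2J\|\le q$ on $\mathbb K$.

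ii) The convex set $\mathbb B=\{K:\kappa|\delta_K|_\star\le1/13\}$ lies in $\mathbb S$ and contains every $K\in\mathbb S$ with $\Delta(K)\le c_0$. For $K\in\mathbb B$ and every $Z$,
$$\sqrt{\Delta(K)}\le\frac{|\delta_K|_\star}{1-\kappa|\delta_K|_\star},\qquad \nabla^2J(K)[Z,Z]\ge h_-\operatorname{tr}(Z\Phi Z^\top).\tag{4}$$

*Proof.* See Appendix B. ∎

**Lemma 4.** Let $K\in\mathbb K$ satisfy $2\gamma^4s(K)\sqrt{h_+\tau}\,\varepsilon\le\sqrt{\Delta(K)}$. Then
$$\|\nabla J(K)\|_F\ge\frac{\Delta(K)}{p\,s(K)},\qquad \|\nabla J(K)\|_F^2\ge\frac{3h_-\phi}{\gamma^2}\Delta(K).\tag{5}$$
Under (C), the hypothesis holds for every $K\in\mathbb K$ with $s(K)\le\bar s$ and $\Delta(K)\ge c_0$.

*Proof.* See Appendix C. ∎

The first inequality in (5) does not involve $\phi$. This matters because past outputs can be nearly collinear, making $\phi$ far smaller than $\varepsilon^2$. We use that inequality to control the iterates, allowing gradient errors for use in Section 4.

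**Lemma 5.** Assume (C) and $0<\alpha\le1/(4q)$. Then $F\Gamma\in\mathbb B$ and $4\Delta(F\Gamma)\le\nu_0<c_0$. Further, let $\nu\in[\nu_0,c_0]$ be positive and let $N\ge1$. Suppose that $K_{i+1}=K_i-\alpha\widehat\nabla_i$, where
$$K_i\in\mathbb S,\qquad\Delta(K_i)>\nu,\qquad\|\widehat\nabla_i-\nabla J(K_i)\|_F\le\frac{\nu}{4\bar d}\qquad(0\le i<N).$$
Then $K_0,\dots,K_N$ lie in $\mathbb K$, their costs decrease, and $\Delta(K_N)\le4\bar d^2/(\alpha N)$. Moreover, $s(K_i)\le\bar s$ for each $i\le N$ with $\Delta(K_i)>c_0$.

*Proof.* See Appendix D. ∎

These lemmas give the main result.

**Theorem 1.** Consider Problem 1. Suppose that (C) holds for some reconstructor, and let $0<\alpha\le1/(4q)$. Then the iterates of (2) are stabilizing, and the following claims hold.

**i)** $K_i$ converges to a global minimizer of $J$ over $\mathbb S$. For all $i\ge0$,
$$J(K_{i+1})-J_L\le\beta\,\big(J(K_i)-J_L\big),\qquad\beta=1-\frac{\alpha h_-\phi}{\gamma^2}<1.\tag{6}$$

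**ii)** For all $i\ge1$, regardless of $\phi$,
$$J(K_i)-J_{\rm SF}\le\max\Big\{\frac{4\bar d^2}{\alpha i},\ 5mh_+\tau\varepsilon^2\Big\}.$$

*Proof.* Write $\nabla_i=\nabla J(K_i)$. The descent inequality (15) in Appendix D gives $K_i\in\mathbb K$ and
$$J(K_{i+1})\le J(K_i)-\tfrac\alpha2\|\nabla_i\|_F^2.\tag{7}$$
If $\Delta(K_i)>\nu_0$, apply Lemma 5 with $N=i$ and a positive $\nu\in[\nu_0,c_0]$ smaller than $\Delta(K_i)$. This proves ii).

The affine space $\{\delta_K\}$ meets the compact set $\{f\le c_0\}$, since $\Delta(F\Gamma)<c_0$. Hence a global minimizer $K^\sharp$ exists, and it lies in $\mathbb B$. We claim that
$$\|\nabla_i\|_F^2\ge2h_-\phi\gamma^{-2}\big(J(K_i)-J_L\big).\tag{8}$$
If $\Delta(K_i)>c_0$, then $s(K_i)\le\bar s$ by Lemma 5 with $\nu=c_0$, and (8) follows from Lemma 4.

Otherwise $K_i\in\mathbb B$. Let $\Pi$ be the orthogonal projector onto $\operatorname{im}\mathcal P=\operatorname{im}\Phi$, and let $Z=(K^\sharp-K_i)\Pi$. Since $J$ and membership in $\mathbb B$ depend only on $K\mathcal P$, (4) gives
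$$J_L=J(K_i+Z)\ge J(K_i)+\langle\nabla_i,Z\rangle+\frac{h_-\phi}2\|Z\|_F^2\ge J(K_i)-\frac{\|\nabla_i\|_F^2}{2h_-\phi}.$$
As $\gamma\ge1$, this proves (8).

Now (7) and (8) give (6). By (7), $\|K_{i+1}-K_i\|_F^2\le2\alpha(J(K_i)-J_L)$, so the steps are summable. The limit lies in the closed set $\mathbb K$ and has cost $J_L$. ∎

**Remark 1.** Under the hypotheses of [3], we may take $\varepsilon=0$. Then (C) holds for every stabilizing $K_0$, and $J_L=J_{\rm SF}$. Moreover, (5) holds on all of $\mathbb K$, so linear convergence follows for any constant step size that ensures sufficient decrease, including those allowed in [3].

We next verify (C) from bounds that do not involve $n$.

**Assumption 3.** For some $M\ge1$ and $\varrho\in(0,1)$:

a) There are matrices $F_0$ and $\Lambda$ such that $\|B\|,\|C\|,\|F_0\|,\|\Lambda\|\le M$ and $\|(A+BF_0)^t\|,\|(A-\Lambda C)^t\|\le M\varrho^t$ for all $t\ge0$.

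b) $\mathbb E[x(0)x(0)^\top]\le MI$ and $\Phi\le MI$. Every vector $z$, with last block $x\in\mathbb R^n$, satisfies $z^\top\Sigma^{-1}z\le M(|x|^2+|\mathcal Pz|^2)$.

c) $J(K_0)\le M$ and $\|K_0\|_F\le M$.

**Remark 2.** The network experiment of [3] uses a stable system, $\Sigma=I$ and $K_0=0$. In that setting Assumption 3 holds with $F_0=0$ and $\Lambda=0$. The constant $M$ is determined by $Q$, $\|B\|$, $\|C\|$ and a geometric bound on $\|A^t\|$, because these bound $\|\mathcal P\|$, $\|\mathcal X\|$ and
$$J(0)\le r\|Q\|\|\mathcal X\|^2\sum_{t\ge0}\|CA^t\|^2.$$

For a fixed unstable system, let $K_0$ be a fixed stabilizing IOH gain padded with zeros. Apply it also for $t<L$, starting from zero memory and adding noise $w$ to the input, with $(x(0),[w]^0_{L-1})$ standard Gaussian. Then $z^\top\Sigma^{-1}z=|x|^2+|[w]^0_{L-1}|^2$, and $w$ is a fixed finite filter of $(u,y)$. The other bounds in b) and c) follow from closed-loop stability, so $M$ is independent of $L$.

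**Corollary 1.** There are $L_0$ and $a$, depending only on $(M,\varrho,Q,R)$, with the following property. Under Assumption 3, if $L\ge L_0$, then (C) holds for a suitable reconstructor, whatever $n$ is. With $\alpha=1/(4q)$,
$$1-\beta\ge\frac{\phi}{L\exp(a\sqrt{1+\ln L})},\qquad J_L-J_{\rm SF}\le aL\varrho^{2L}.$$
For a fixed observable system, $\phi$ is bounded below uniformly in $L\ge n$. In that case $L^{1+o(1)}$ iterations suffice to halve the optimality gap.

**Corollary 2.** Suppose that Assumption 3 holds and $\|A^t\|\le M\varrho^t$ for all $t$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $(A,[B,I],C)$, with $\sigma_j=0$ for $j>n$. For each $L\ge1$ there is $a_L$, depending only on $(L,M,\varrho,Q,R)$, such that $\sigma_{L+1}\le1/a_L$ implies (C) for a suitable reconstructor and
$$J_L-J_{\rm SF}\le a_L\sigma_{L+1}^2.$$

*Proof of Corollaries 1 and 2.* See Appendix E. ∎

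**Remark 3.** These thresholds are conservative. The value of $L_0$ given by the proof is exponentially large in the initial cost. The corollaries establish the mechanism suggested in [3], but we do not claim that they certify the particular values of $L$ used there.

## 4. Model-Free Policy Gradient Method and Sample Complexity Analysis

### 4.1 Model-Free PGM

We use the one-point estimator of [1, 3]. Let $z(L)$ be Gaussian and let $n_K=mL(m+r)$. At iteration $i$, draw $U_1,\dots,U_{n_e}$ independently and uniformly from the Frobenius unit sphere. Let $\widehat J_j$ be the cost of an independent episode of length $N_e$ under the gain $K_i+\mu U_j$. The update is
$$K_{i+1}=K_i-\alpha\widehat\nabla_i,\qquad\widehat\nabla_i=\frac{n_K}{n_e\mu}\sum_{j=1}^{n_e}\widehat J_jU_j.\tag{9}$$

### 4.2 Sample Complexity Analysis

**Theorem 2.** Under the hypotheses of Theorem 1, let $\nu\in[\nu_0,c_0]$ be positive and let $\zeta\in(0,1)$. Put $\theta=\nu/(12\bar d)$, $\bar J=J_{\rm SF}+c$ and $N=\lceil4\bar d^2/(\alpha\nu)\rceil$. Choose
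$$\mu=\min\Big\{\frac\theta q,\ \frac13\sqrt{\frac cq}\Big\},\qquad N_e\ge\gamma^2\tau\ln\frac{n_K\bar J\gamma^2\tau}{\mu\theta},\qquad n_e\ge\frac{3Nn_K^2\bar J^2}{\zeta\mu^2\theta^2}.$$
Then, with probability at least $1-\zeta$, there is $i\le N$ such that the iterates $K_0,\dots,K_i$ of (9) are stabilizing and $J(K_i)\le J_{\rm SF}+\nu$.

*Proof.* See Appendix F. ∎

The number of samples is polynomial in $1/\nu$; we have not optimized the exponent. In the settings of Corollaries 1 and 2, it is bounded independently of $n$ and $\phi$. By comparison, the guarantee in [3, Theorem 2] requires $\operatorname{rank}\mathcal O_L=n$ and degenerates as $\phi\to0$.

## 5. Examples

Both examples have $m=r=1$, $Q=R=1$ and $\Sigma=I$.

**Proposition 1.** Let $L=1$ and $\Gamma=0$. There is a family of stable minimal third-order systems, indexed by $\varsigma\in(0,1]$, for which $\omega$, $\tau$ and $H$ are bounded and $\varepsilon=O(\varsigma)$, with the following property. For all small $\varsigma$, the cost has a local minimizer $K_\varsigma$ with
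$$\|K_\varsigma\|_F=O(1/\varsigma),\qquad J(K_\varsigma)=O(1),\qquad J(K_\varsigma)\ge J_L+1.$$

*Proof.* See Appendix G. ∎

The PGM started at $K_\varsigma$ never moves. Hence the dependence of (C) on $\|K_0\|_F$ cannot be removed.

On the other hand, take $K_0=[k,0]$ with a fixed $k<1$ close to 1. Then $J(K_0)\ge k^2/(1-k^2)>J(K_\varsigma)$, so the PL inequality fails on $\{J\le J(K_0)\}$. Yet $J(K_0)$ is bounded in $\varsigma$, so (C) holds for small $\varsigma$ and Theorem 1 applies.

**Proposition 2.** Consider $x(t+1)=u(t)$ and $y=x$, with $L\ge2$. Fix any $\alpha>0$. If $J(K_1)-J_L\le\beta'(J(K_0)-J_L)$ for all $K_0$ near the optimal gain $0$, then $\beta'\ge1-2/L$.

*Proof.* Here $F=0$, $H=2$, and $\mathcal A$ is a shift. Ordering $z$ by lag gives $V_\star=\operatorname{diag}(1,\dots,L+1)$ and $\mathcal P^\top\mathcal P=\operatorname{diag}(1,2,\dots,2,1)$. The Hessian of $J$ at $0$ is $4\mathcal PV_\star\mathcal P^\top$, whose extreme nonzero eigenvalues are $4$ and $8L$. Letting $K_0\to0$ along the two eigenvectors gives
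$$\beta'\ge\max\{(1-4\alpha)^2,(1-8L\alpha)^2\}\ge\Big(\frac{2L-1}{2L+1}\Big)^2\ge1-\frac2L.\qquad∎$$

Thus the exponent of $L$ in the contraction factor of Corollary 1 is optimal for constant step sizes. For this system, the smoothness constant in [3, Theorem 1] is at least of order $L^{5/2}$, and its PL constant near the optimum is of order $1/L$. The factor guaranteed there is $1-O(L^{-7/2})$.

## 6. Conclusion

The PGM over IOH gains converges linearly to a global minimizer without exact state reconstruction. The history length it needs is governed by decay rates or Hankel singular values, and is independent of the system order. Open questions include whether $L_0$ can be made polynomial in the initial cost, and how the analysis extends to persistent noise.

## Appendix A. Proof of Lemma 2

For $\tau\ge1$,
$$\sum_{k\ge1}\frac1{k(1+k/\tau)}=\sum_{k\ge1}\Big(\frac1k-\frac1{k+\tau}\Big)\le1+\ln\tau.\tag{10}$$
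Indeed, equality holds at $\tau=1$, and the derivative of the sum is at most $1/\tau$. Also, the term $\mathcal A^{k-1}Y(\mathcal A^\top)^{k-1}$ has weight $k$ in $\mathcal L^2(Y)$ and weight $k(k+1)/2$ in $\mathcal L^3(Y)$.

*First claim.* Let $w_k=\|\eta\mathcal A^{k-1}\mathcal B\|_F$. By (3) and the monotonicity of $\mathcal L$,
$$\sum_kkw_k^2\le\omega|\eta|_\star^2,\qquad\sum_kk^2w_k^2\le2\omega\tau|\eta|_\star^2.$$
Cauchy-Schwarz with weights $k(1+k/\tau)$ and (10) give $\sum_kw_k\le\sqrt{3\omega(1+\ln\tau)}\,|\eta|_\star\le\kappa|\eta|_\star$.

*Bound on $V_\delta$.* Define
$$a_\eta=\eta T\Sigma^{1/2},\qquad b_\eta=\lambda\eta T\mathcal B,\qquad\mathbf e=\delta T_\delta\Sigma^{1/2}.$$
Then $\|a_\eta\|_2=|\eta|_\star$ and $\|\mathbf e\|_2^2=f(\delta)=:f$. The resolvent identity gives
$$\delta T_\delta=S\delta T,\qquad D\mathbf e=a_\delta,\qquad\eta T_\delta\Sigma^{1/2}=a_\eta+b_\eta\mathbf e.\tag{11}$$
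For a row vector $\eta$, the last identity yields $\sqrt{\eta V_\delta\eta^\top}\le(1+\xi)|\eta|_\star$, as required. The second yields $|\delta|_\star\le\|D\|_1\sqrt f$. It remains to bound $\|D\|_1$ and $\|S\|_1$.

*Exponential bound.* We have $dD/d\lambda=-\delta T^2\mathcal B$. By (11), the series $P=\delta T_\delta T\mathcal B$ therefore satisfies
$$dD/d\lambda=-DP,\qquad dS/d\lambda=PS,\qquad D(0)=S(0)=I.$$
By induction on $k$, both $\|D_k\|$ and $\|S_k\|$ are at most the $k$-th coefficient of the solution of the scalar equation $\psi'=(\sum_l\|P_l\|\lambda^l)\psi$, $\psi(0)=1$. Hence $\|D\|_1,\|S\|_1\le\exp\Upsilon$, where
$$\Upsilon=\sum_{l\ge0}\frac{\|P_l\|}{l+1}\le\sum_{k\ge1}\sum_{j\ge0}\frac{\|\delta\mathcal A_\delta^j\mathcal A^{k-1}\mathcal B\|_F}{j+k}.$$
Let $\Psi=\sum_j(\mathcal A_\delta^\top)^j\delta^\top\delta\mathcal A_\delta^j$, so that $\operatorname{tr}(\Psi\Sigma)=f$. Put
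$$\pi_k^2=\sum_{j\ge0}\|\delta\mathcal A_\delta^j\mathcal A^{k-1}\mathcal B\|_F^2=\|\Psi^{1/2}\mathcal A^{k-1}\mathcal B\|_F^2.$$
By (3), $\sum_k\pi_k^2\le\omega f$ and $\sum_kk\pi_k^2\le\omega\tau f$. Since $\sum_{j\ge0}(j+k)^{-2}\le2/k$, two applications of Cauchy-Schwarz give
$$\Upsilon\le\sum_k\pi_k\sqrt{2/k}\le\Big(\sum_k(1+k/\tau)\pi_k^2\Big)^{1/2}\Big(\sum_k\frac2{k(1+k/\tau)}\Big)^{1/2}\le\kappa\sqrt f=\xi.$$

*Polynomial bound.* Since $|\delta|_\star^2\le\tau\operatorname{tr}(\delta\Sigma\delta^\top)\le\tau f$, the first claim gives $\|D\|_1\le1+\sqrt\tau\xi$.

Put $\tau'=\tau(1+\xi)^2$, so that $V_\delta\le\tau'\Sigma$. Using $\mathcal B\mathcal B^\top\le\omega\Sigma$ and the Lyapunov operator of $\mathcal A_\delta$ as above, we obtain
$$\sum_{k\ge1}\|S_k\|_F^2\le\omega f,\qquad\sum_{k\ge1}k^2\|S_k\|_F^2\le2\omega\tau'^2f.$$
Since $\sum_{k\ge1}(1+k^2/\tau'^2)^{-1}\le2\tau'$, Cauchy-Schwarz gives
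$$\|S\|_1\le1+\sqrt{6\omega\tau'f}\le1+2\sqrt\tau\,\xi(1+\xi).$$
Both bounds are at most $2\sqrt\tau(1+\xi)^2$. ∎

## Appendix B. Proof of Lemma 3

i) By Lemma 2, the set $\{f\le c\}$ is bounded. Since $1+\xi\le g(\xi)$, on this set
$$V_\delta\le\gamma^2\tau\Sigma,\qquad\mathcal A_\delta V_\delta\mathcal A_\delta^\top=V_\delta-\Sigma\le\Big(1-\frac1{\gamma^2\tau}\Big)V_\delta.\tag{12}$$
The spectral radius of $\mathcal A_\delta$ is thus bounded away from 1. By continuity of $f$, the set is closed, and so is its preimage $\mathbb K$. The same argument applies at every level.

Differentiating $D\mathbf e=a_\delta$ twice with respect to $\delta$ in a direction $\eta$ gives
$$D\dot{\mathbf e}=a_\eta+b_\eta\mathbf e,\qquad\ddot{\mathbf e}=2Sb_\eta\dot{\mathbf e},\qquad\ddot f=2\|\dot{\mathbf e}\|_2^2+2\langle\mathbf e,\ddot{\mathbf e}\rangle.$$
By Lemma 2,
$$\begin{gathered}\frac{1-\xi}{g(\xi)}|\eta|_\star\le\|\dot{\mathbf e}\|_2\le g(\xi)(1+\xi)|\eta|_\star,\\ |\langle\mathbf e,\ddot{\mathbf e}\rangle|\le2\xi g(\xi)|\eta|_\star\|\dot{\mathbf e}\|_2.\end{gathered}\tag{13}$$
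Hence $|\ddot f|\le6\gamma^4|\eta|_\star^2$ on $\{f\le c\}$. Taking $\eta=H^{1/2}Z\mathcal P$ gives $\|\nabla^2J\|\le q$.

ii) For $K\in\mathbb B$ and $\delta=\delta_K$, we have $\|I-D\|_1\le\kappa|\delta|_\star\le1/13$. Therefore $\det(I-\lambda\mathcal A_\delta)=\det(I-\lambda\mathcal A)\det D(\lambda)$ has no zero in $|\lambda|\le1$, and $K\in\mathbb S$. The Neumann series for $S$ and the identity $\mathbf e=Sa_\delta$ give the first inequality in (4). In particular, $\xi\le1/12$.

Now (13) gives $\|\dot{\mathbf e}\|_2\ge0.84|\eta|_\star$. Since $2\xi g(\xi)\le0.19$,
$$\ddot f\ge2\|\dot{\mathbf e}\|_2\big(\|\dot{\mathbf e}\|_2-0.19|\eta|_\star\big)\ge|\eta|_\star^2.$$
With $\eta=H^{1/2}Z\mathcal P$ and $V_\star\ge\Sigma$, this proves the second inequality in (4).

Finally, if $\Delta(K)\le c_0$, then $\xi\le1/14$ and $\kappa|\delta_K|_\star\le\xi\exp\xi\le\xi/(1-\xi)\le1/13$. ∎

## Appendix C. Proof of Lemma 4

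We may assume $\Delta:=\Delta(K)>0$. Write $\delta=\delta_K$ and $\langle Y,Z\rangle_V=\operatorname{tr}(YV_\delta Z^\top)$, with norm $\|\cdot\|_V$. Define
$$E=\sum_{k\ge0}S_k^\top\delta\mathcal A_\delta^k.$$
Comparing coefficients shows that $\langle\mathbf e,Sw\rangle=\langle ET_\delta\Sigma^{1/2},w\rangle$ for every square-summable series $w$. Since $\dot{\mathbf e}=S\eta T_\delta\Sigma^{1/2}$, we get $\dot f=2\langle E,\eta\rangle_V$, that is,
$$\nabla J(K)=2H^{1/2}EV_\delta\mathcal P^\top.$$
Taking $w=a_\delta$ instead gives $\Delta\le\|E\|_V|\delta|_\star$. By Lemma 2,
$$\|E\|_V\ge\sqrt\Delta/\gamma.\tag{14}$$

We next approximate $E$ by a function of the IOH. From $\delta T_\delta=S\delta T$,
$$E=\sum_{t\ge0}\Theta_t\,\delta\mathcal A^t,\qquad\Theta_t=\sum_{l\ge0}S_{l+t}^\top S_l,\qquad\sum_t\|\Theta_t\|\le\gamma^2.$$
Start from an extended state $z$ and apply $u=Fx$. Let $v_t$ and $u_t$ be the IOH and the input $t$ steps later. Then
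$$\delta\mathcal A^tz=H^{1/2}[K,\ -I]\begin{bmatrix}v_t\\u_t\end{bmatrix}.$$
The entries of this stacked vector are distinct samples of $(u,y)$. Those that precede the start are entries of $\mathcal Pz$. The others belong to the optimal trajectory from $x=\mathcal Xz$, whose total cost is $x^\top Xx$. Hence the vector equals $(Z_t\mathcal P+Y_t\mathcal X)z$, where $\|Z_t\|\le1$ and $\rho Y_t^\top Y_t\le X$.

It follows that $E=W\mathcal P+\widetilde E$, where
$$\begin{aligned}W&=\sum_t\Theta_tH^{1/2}[K,\ -I](Z_t+Y_t\Gamma)\Pi,\\ \widetilde E&=\sum_t\Theta_tH^{1/2}[K,\ -I]Y_t(\mathcal X-\Gamma\mathcal P),\end{aligned}$$
and $\Pi$ is the orthogonal projector onto $\operatorname{im}\mathcal P$. Definition 2 and (12) give
$$\|W\|_F\le\gamma^2\sqrt{h_+}\,(1+G)s(K),\qquad\|\widetilde E\|_V\le\gamma^3\sqrt{h_+\tau}\,s(K)\varepsilon.$$
By the hypothesis and (14), $\|\widetilde E\|_V\le\|E\|_V/2$. Thus $\|W\mathcal P\|_V\ge\|E\|_V/2>0$, and
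$$\begin{aligned}h_-^{-1/2}\|\nabla J\|_F\|W\|_F&\ge\langle\nabla J,H^{-1/2}W\rangle=2\langle E,W\mathcal P\rangle_V\\&\ge\tfrac34\|E\|_V^2+\|W\mathcal P\|_V^2\\&\ge\max\big\{\|E\|_V^2,\ \sqrt3\,\|E\|_V\|W\mathcal P\|_V\big\}.\end{aligned}$$
The first entry of the maximum, (14) and the bound on $\|W\|_F$ give the first inequality in (5). The second entry, (14) and $\|W\mathcal P\|_V^2\ge\operatorname{tr}(W\Phi W^\top)\ge\phi\|W\|_F^2$ give the second.

The last claim holds because (C) can be written as $3\gamma^4\bar s\sqrt{h_+\tau}\,\varepsilon\le\sqrt{c_0}$. ∎

## Appendix D. Proof of Lemma 5

*Descent.* Let $K\in\mathbb K$, $\nabla=\nabla J(K)$ and $\|\widehat\nabla-\nabla\|_F\le\|\nabla\|_F/3$. For $0\le t\le1/q$, we have $K-t\widehat\nabla\in\mathbb K$ and
$$J(K-t\widehat\nabla)\le J(K)-\tfrac t2\big(\|\nabla\|_F^2-\|\widehat\nabla-\nabla\|_F^2\big).\tag{15}$$
This is trivial if $\nabla=0$. Otherwise $-\widehat\nabla$ is a descent direction, and Taylor's formula gives (15) as long as the segment stays in $\mathbb K$. Since $\mathbb K$ is closed, (15) would also hold at a first exit point. The cost there would be strictly below $J(K)$, making it an interior point of $\mathbb K$, which is a contradiction.

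Taking $\widehat\nabla=\nabla$ and $t=1/q$, and using $\Delta\ge0$, we also obtain
$$\|\nabla J(K)\|_F^2\le2q\Delta(K).\tag{16}$$

*The reference gain.* Let $K^\circ=F\Gamma$. Since $\rho F^\top F\le X$, we have $\|K^\circ\|_F\le\sqrt mG$ and
$$|\delta_{K^\circ}|_\star^2\le mh_+\tau\varepsilon^2\le c_0/9.$$
The last step uses (C) and $\bar s\ge\sqrt m$. Thus $\kappa|\delta_{K^\circ}|_\star\le1/42$, so $K^\circ\in\mathbb B$, and (4) gives $4\Delta(K^\circ)\le\nu_0<c_0$.

*Induction.* Write $\Delta_i=\Delta(K_i)$, $s_i=s(K_i)$ and $\nabla_i=\nabla J(K_i)$. We prove inductively that, for $i<N$,
$$K_i\in\mathbb K,\qquad\|\nabla_i\|_F\ge\frac{3\Delta_i}{4\bar d}.\tag{17}$$
Whenever (17) holds, the gradient error is at most $\|\nabla_i\|_F/3$. Then (15) gives $K_{i+1}\in\mathbb K$ and
$$\Delta_i-\Delta_{i+1}\ge\tfrac49\alpha\|\nabla_i\|_F^2,\qquad\|\widehat\nabla_i\|_F\le\tfrac43\|\nabla_i\|_F.\tag{18}$$

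While $\Delta_i>c_0$, we also maintain $s_i\le\bar s$, which holds at $i=0$. Given this bound, Lemma 4 yields $\|\nabla_i\|_F\ge\Delta_i/(ps_i)$, and hence (17). By (18),
$$\|K_{i+1}-K_i\|_F\le\frac{3(\Delta_i-\Delta_{i+1})}{\|\nabla_i\|_F}\le3ps_i\Big(1-\frac{\Delta_{i+1}}{\Delta_i}\Big).$$
Use $1-\Delta_{j+1}/\Delta_j\le\ln(\Delta_j/\Delta_{j+1})$ for $j<i$, and bound this quantity by 1 for $j=i$. This gives
$$s_{i+1}\le s_0\exp\big(3p[1+\ln(\Delta_0/\Delta_i)]\big)\le\bar s.$$

At the first index with $\Delta_i\le c_0$, we therefore have
$$d_i:=\|K_i-K^\circ\|_F\le\bar s+\sqrt mG\le\bar d.$$
From then on we maintain $d_i\le\bar d$. Both $K_i$ and $K^\circ$ lie in $\mathbb B$, and $\Delta_i>\nu\ge4\Delta(K^\circ)$. Convexity on $\mathbb B$ gives
$$\langle\nabla_i,K_i-K^\circ\rangle\ge\Delta_i-\Delta(K^\circ)\ge\tfrac34\Delta_i.$$
This proves (17), and also $\langle\widehat\nabla_i,K_i-K^\circ\rangle\ge\Delta_i/2$. By (16) and (18), $\alpha\|\widehat\nabla_i\|_F^2\le\frac{32}9\alpha q\Delta_i\le\Delta_i$. Expanding $d_{i+1}^2$ gives $d_{i+1}\le d_i$, which closes the induction.

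Finally, (17) and (18) give $\Delta_{i+1}\le\Delta_i-\alpha\Delta_i^2/(4\bar d^2)$. Unless $\Delta_N=0$, the reciprocal $1/\Delta_i$ thus increases by at least $\alpha/(4\bar d^2)$ at each step. ∎

## Appendix E. Proof of Corollaries 1 and 2

The symbol $\lesssim$ hides factors that depend only on $(M,\varrho,Q,R)$. The symbol $\lesssim_L$ also allows dependence on $L$.

**Common estimates.** Comparison with $u=F_0x$ gives $\|X\|\lesssim1$. Hence $h_+$, $1/h_-$ and $\|F\|$ are $\lesssim1$. Every trajectory satisfies
$$x(t+1)=(A-\Lambda C)x(t)+Bu(t)+\Lambda y(t).\tag{19}$$
Under $u=Fx$, it follows that $\sum_t|x(t)|^2\lesssim|x(0)|^2$. This sum is a quadratic Lyapunov function bounded below by $|x(0)|^2$. Therefore $\|(A+BF)^t\|\lesssim\varrho_1^t$, for some $\varrho_1<1$ depending only on $(M,\varrho,Q,R)$.

The number $\omega$ is the supremum of $z^\top\Sigma^{-1}z$ over extended states reached from rest with $\sum_t|e(t)|^2\le1$. On such trajectories, $\sum_t(|x|^2+|u|^2+|y|^2)\lesssim1$. Assumption 3 b) then gives $\omega\lesssim1$.

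Next, take a deterministic $z(L)$ with $z(L)^\top\Sigma^{-1}z(L)\le1$, and apply $u=Fx$ for $t\ge L$. By b), $|x(0)|^2\le M$ and $|v(L)|^2\le M$. By (19), $|x(t)|\lesssim1$ for $t\le L$, and all signals decay geometrically afterwards. Using b) again,
$$\|\Sigma^{-1/2}\mathcal A^t\Sigma^{1/2}\|\lesssim\varrho_1^{\max\{t-L,0\}}.$$
Summing the squares gives $\tau\lesssim L$. Consequently,
$$\kappa^2\lesssim1+\ln L,\quad c/c_0\lesssim1+\ln L,\quad\ln\gamma\lesssim\sqrt{1+\ln L},\quad q\lesssim\gamma^4L.\tag{20}$$

**Corollary 1.** Define $\Gamma$ by
$$\Gamma v(L)=\sum_{k=1}^L(A-\Lambda C)^{k-1}\big(Bu(L-k)+\Lambda y(L-k)\big).$$
By (19), $x(L)-\Gamma v(L)=(A-\Lambda C)^Lx(0)$. Hence $G\lesssim1$ and $\varepsilon\lesssim\varrho^L$.

By (20), $p\le L^{o(1)}$ and $\ln\bar s\le L^{o(1)}$, uniformly under Assumption 3. The left side of (C) is therefore at most $\exp(L^{o(1)})\varrho^L$, which tends to zero. The two displayed bounds of the corollary follow from Theorem 1 and (20).

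For a fixed observable system and $L\ge n$, the last block of $z$ is a fixed linear function of the first $n$ input-output samples in $\mathcal Pz$. By b), $z^\top\Sigma^{-1}z\le M'|\mathcal Pz|^2$ with $M'$ independent of $L$. Thus $\phi\ge1/M'$.

**Corollary 2.** Let $Y:\mathbb R^n\to\ell^2$ map $x$ to $(CA^tx)_{t\ge0}$. Let $\mathcal S$ be the left shift, so that $\mathcal SY=YA$. The controllability Gramian of $(A,[B,I])$ is at least $I$. Hence the $(L+1)$-th singular value of $Y$ is at most $\sigma:=\sigma_{L+1}$.

Put $\varrho_2=(1+\varrho)/2$, and temporarily give $\mathbb R^n$ the Hilbert norm $(\sum_t\varrho_2^{-2t}|A^tx|^2)^{1/2}$. This norm is at least $|x|$ and is $\lesssim|x|$. In it, $\|A\|\le\varrho_2$, and the singular values of $Y$ do not increase.

Let $P$ be the orthogonal projector onto the leading $\min\{L,n\}$ right singular vectors of $Y$, and let $A_P=PAP$. Then $\|Y(I-P)\|\le\sigma$. From
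$$\mathcal SYA_P^jP=YA_P^{j+1}P+Y(I-P)AA_P^jP,$$
induction gives $\|\mathcal S^jY-YA_P^jP\|\le(j+1)\sigma$.

Let $\chi$ be the characteristic polynomial of $A_P$ on $\operatorname{im}P$, multiplied by a power of the variable so that it has degree $L$. Its roots have modulus at most $\varrho_2$, and $\chi(A_P)P=0$. Therefore $\|\chi(\mathcal S)Y\|\le(L+1)2^L\sigma$.

Return to the Euclidean norm. The sequence $Yx$ solves a recursion with characteristic polynomial $\chi$, initial values $\mathcal O_Lx$, and a forcing term of $\ell^2$ norm $\lesssim_L\sigma|x|$. This recursion has $\ell^2$ gain at most $(1-\varrho_2)^{-L}$. Let $\mathcal Z$ map initial values to the unforced solution from time $L$ onward. Then
$$\|\mathcal Z\|\lesssim_L1,\qquad\|YA^L-\mathcal Z\mathcal O_L\|\lesssim_L\sigma.$$

Set $\Gamma_y=Y^\dagger\mathcal Z$ and $\Gamma=[\mathcal R_L-\Gamma_y\mathcal H_L,\ \Gamma_y]$, so that
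$$x(L)-\Gamma v(L)=(A^L-\Gamma_y\mathcal O_L)x(0).$$
Since $YY^\dagger$ is the orthogonal projector onto $\operatorname{im}Y$, we have $\|Y\Gamma\|\lesssim_L1$ and $\|Y(A^L-\Gamma_y\mathcal O_L)\|\lesssim_L\sigma$. Comparison with $u=0$ gives $X\le\|Q\|Y^*Y$. Hence $G\lesssim_L1$ and $\varepsilon\lesssim_L\sigma$.

By (20), the left side of (C) is $\lesssim_L\sigma$, and $\nu_0\lesssim_L\sigma^2$. Theorem 1 completes the proof. ∎

## Appendix F. Proof of Theorem 2

Condition on an iterate $K$ with $\Delta(K)\le c/2$. By (16), $\|\nabla J(K)\|_F\le\sqrt{qc}$. Along any segment in $\mathbb K$ that starts at $K$ and has length at most $\mu$,
$$\Delta\le c/2+\mu\sqrt{qc}+q\mu^2/2<c.$$
By the exit argument of Appendix D, the ball of radius $\mu$ about $K$ lies in $\mathbb K$. The estimation error has three parts.

- *Smoothing.* By [13, Lemma 1], $(n_K/\mu)\mathbb E[J(K+\mu U)U]$ is the average of $\nabla J$ over this ball. It differs from $\nabla J(K)$ by at most $q\mu\le\theta$.
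- *Truncation.* By (12), the second moment of $z(L+N_e)$ is at most $\gamma^2\tau\exp(-N_e/(\gamma^2\tau))\Sigma$. The expected omitted cost is at most the same multiple of $\bar J$. After multiplication by $n_K/\mu$, the bias is at most $\theta$.
- *Sampling.* Each $\widehat J_j$ is a nonnegative quadratic form in a Gaussian vector, so $\mathbb E[\widehat J_j^2\mid U_j]\le3\bar J^2$. By Chebyshev's inequality, the estimator deviates from its mean by more than $\theta$ with probability at most $3n_K^2\bar J^2/(n_e\mu^2\theta^2)\le\zeta/N$.

The total error is thus at most $3\theta=\nu/(4\bar d)$, with conditional probability at least $1-\zeta/N$.

Stop the iteration when this bound fails or when $\Delta(K_i)\le\nu$. Until then, Lemma 5 keeps the iterates stabilizing, with $\Delta(K_i)\le\Delta(K_0)\le c/2$. By a union bound, the probability of a failure within $N$ steps is at most $\zeta$. If there is no failure and no earlier stop, Lemma 5 gives $\Delta(K_N)\le\nu$. ∎

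## Appendix G. Proof of Proposition 1

Let $A$ be the $3\times3$ downward shift, $B=[1,0,0]^\top$ and $C=\varsigma[6\vartheta^2,\ 4\vartheta^3,\ \vartheta^4]$, with $\vartheta\in(1/2,1)$ chosen below. This system is stable and minimal. Parts a) and b) of Assumption 3 hold uniformly in $\varsigma$, so $\omega$, $\tau$ and $H$ are bounded by Appendix E. Comparison with $u=0$ shows that $X$ and $J_L$ are $O(\varsigma^2)$. Hence $\varepsilon=O(\varsigma)$.

For $K=-[a,\ b/\varsigma]$, the closed-loop characteristic polynomial is
$$\lambda^4+a\lambda^3+b(6\vartheta^2\lambda^2+4\vartheta^3\lambda+\vartheta^4).$$
The set of stabilizing pairs $(a,b)$ is bounded and independent of $\varsigma$. It contains $(4\vartheta,1)$, where the polynomial is $(\lambda+\vartheta)^4$. We show that it misses the line $b=3/4$ when $\vartheta$ is close to 1.

By the Jury test [14] and continuity, a real quartic $\lambda^4+a_1\lambda^3+a_2\lambda^2+a_3\lambda+a_4$ with all roots in the closed unit disc satisfies
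$$\begin{gathered}1-a_1+a_2-a_3+a_4\ge0,\\(1-a_4)^2(1+a_4-a_2)+(a_1-a_3)(a_3-a_1a_4)\ge0.\end{gathered}$$
The second expression is $\prod_{i<j}(1-\lambda_i\lambda_j)$ in terms of the roots. For $\vartheta=1$ and $b=3/4$, these conditions read $a\le13/4$ and $\frac34(a-3)(4-a)\ge11/64$. They are incompatible, because the first implies $\frac34(a-3)(4-a)\le9/64$. Stability forces $|a|\le4$. By compactness, there is therefore a $\vartheta\in(1/2,1)$ for which no pair $(a,3/4)$ is stabilizing.

Here $\mathcal P$ has full row rank, so the sublevel sets of $J$ are compact by Lemma 3. They miss the line $b=3/4$. Hence $J$ attains its minimum over the open set of stabilizing gains with $b>3/4$, at a local minimizer $K_\varsigma=O(1/\varsigma)$.

The cost of $K_\varsigma$ is at most that of the pair $(4\vartheta,1)$, which is bounded in $\varsigma$. On the other hand,
$$J(K_\varsigma)\ge\mathbb E[u(L)^2]\ge36\vartheta^4b^2>5/4.$$
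Since $J_L=O(\varsigma^2)$, the claim follows. ∎
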